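# The Uplink Cost of Split Federated Learning: Tight Bounds for All Protocols over Heterogeneous Edge Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL), the uplink traffic of a device is the product of the number of rounds, its batch size, and the size of its cut-layer activation. We prove that this product is necessary in the worst case. The lower bound holds for every interactive protocol, with arbitrary messages, unlimited computation and unlimited data reuse. Consider $N$ devices with $\psi_i$-bit activations and uplink rates $r_i$, and a $\beta$-smooth objective with initial gap $\vartheta$ and gradient variance $\sigma^2$. For small $\varepsilon$ and cuts of at least polylogarithmic width, the least uplink time needed to reach $\mathbb E\|\nabla f\|^2\le\varepsilon$ is
$$\Theta\Big(\frac{\vartheta\beta\sigma^2}{N^2\varepsilon^2}\sum_{i=1}^N\frac{\psi_i}{r_i}\Big).$$
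If every sample loss is $\beta$-smooth, the same statement holds with $\sigma/\varepsilon^{3/2}$ in place of $\sigma^2/\varepsilon^2$. The upper and lower bounds differ only by universal constants, for arbitrarily unequal devices.

## I. Introduction

Federated learning requires each device to run the whole model, which is impractical when the model is large. Split learning [2] and split federated learning (SFL) [3] leave only the first layers on the device and move the rest to an edge server. The price is paid on the uplink. Each time a sample is used, its activation at the cut layer must travel to the server.

Lin *et al.* [1] built HASFL around this cost. A device with batch size (BS) $b_i$ and $\psi_i$-bit activations uploads $b_i\psi_i$ bits per round. HASFL tunes the BS and the model splitting (MS) of each device to minimize the product of a per-round latency and a convergence upper bound. This tunes one algorithm. It leaves open how quickly a split model can be trained by any method.

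Many methods attack one of the factors in this product. They compress activations [5], send only their changes [6], cache them [7], or train against auxiliary models [8]. Oracle lower bounds [10]–[12] cannot rule out large gains from such ideas, because an SFL system is not restricted to gradient queries. A device knows all its data, the server knows its whole sub-model, and a message need not be an activation.

This paper determines the uplink cost over all protocols. Suppose that device $i$ may send $B_i$ bits in total. Up to a universal constant, accuracy $\varepsilon$ is attainable exactly when
$$\frac{\vartheta\beta}{\varepsilon}\cdot m\cdot\frac1{N^2}\sum_{i=1}^N\frac{\psi_i}{B_i}\lesssim 1 .$$
Here $m=\sigma^2/\varepsilon$ for a smooth objective, and $m=\sigma/\sqrt\varepsilon$ for smooth sample losses.

The lower bound has two difficulties. i) The hard loss must be an actual split model, so its value must be computable from one narrow activation. We use a landscape that performs a binary search for the last completed step of a hidden path. ii) The rounds, the batch size and the activation size must multiply, although a protocol may mix information about all steps and samples. We prove a data processing inequality for one activation that adds up over steps, samples and devices.

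The contributions are as follows.

- We prove an unconditional lower bound on the bits uploaded by each device in nonconvex SFL. To our knowledge, it is the first for arbitrary protocols that contains all three factors.
- We match it up to constants under two smoothness assumptions. This determines the whole region of feasible uplink budgets.
- We derive the optimal uplink latency. For smooth objectives, it is attained by HASFL with aggregation in every round, the narrowest cuts, and $b_i\propto r_i/\psi_i$.

Section II discusses earlier work, and Section III defines the model. Section IV proves the upper bound. Section V constructs the hard instances, and Section VI proves the lower bound. Section VII treats latency, and Section VIII concludes.

## II. Related Work

Singh *et al.* [4] compared the traffic of standard split and federated training. Lin *et al.* [1] and Wei and Chen [9] optimized system parameters for a fixed SFL procedure. The schemes in [5]–[8] change the procedure to save communication. These works bound the cost of particular methods from above.

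Carmon *et al.* [10] and Arjevani *et al.* [11] determined the gradient oracle complexity of finding stationary points. Tyurin and Richtárik [12] obtained optimal computation times for heterogeneous workers, in which the arithmetic mean of per-sample times already appears. These results have the closest form to ours, but they count gradient evaluations. We borrow the monotone chain of [10] and the idea from [11] of placing the noise on the next step only. Low-dimensional hard functions appear in [14]–[16]. Our upper bound applies minibatch SGD and SPIDER [13], and we claim no novelty for its analysis.

The communication complexity of optimization goes back to Tsitsiklis and Luo [17]. Babichenko *et al.* [18], [19] proved lower bounds for local search and potential games by dividing a hidden path between two parties. Hadar *et al.* [20] showed that detecting a correlation $\rho$ takes $\Omega(\rho^{-2})$ bits. This accounts for one batch, with no factor for rounds or activation size. We use their comparison of transcript divergence with the loss of mutual information. We also use the direct-sum method of [21] with the conditioning of [22], and comparisons with singly broken instances in the spirit of [23]. Our pointer and hash construction follows the asymmetric communication model of [24].

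## III. The Split Training Framework

### A. System Model

The trainable parameters are $\mathbf w\in\mathbb R^d$, initialized at $\mathbf 0$. For device $i$ they are split as $\mathbf w=(\mathbf w_{c,i},\mathbf w_{s,i})$, where $\mathbf w_{c,i}$ has dimension $d_{c,i}$.

- **Edge devices.** Device $i$ knows a finite dataset $\mathcal D_i$ and the maps $\varphi_i(\cdot\,;\xi):\mathbb R^{d_{c,i}}\to\mathbb R^{a_i}$ for $\xi\in\mathcal D_i$. Labels count as part of the activation.
- **Server.** The edge and fed servers are merged into one party. It knows the functions $\ell_i$, which comprise the server-side architecture, its frozen weights and the loss.

These inputs are private. The losses are
$$F_i(\mathbf w;\xi)=\ell_i\big(\varphi_i(\mathbf w_{c,i};\xi),\mathbf w_{s,i}\big),\qquad f_i=\mathbb E_{\xi\sim\mathcal D_i}F_i(\cdot\,;\xi),\qquad f=\frac1N\sum_{i=1}^Nf_i .$$

**Assumption 1 (Smoothness).** *We consider two cases:* (a) *$f$ is $\beta$-smooth;* (b) *every $F_i(\cdot\,;\xi)$ is $\beta$-smooth.*

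**Assumption 2 (Gap and variance).** *We have $f(\mathbf 0)-\inf f\le\vartheta$, and $\mathbb E_\xi\|\nabla F_i(\mathbf w;\xi)-\nabla f_i(\mathbf w)\|^2\le\sigma^2$ for all $i$ and $\mathbf w$.*

**Assumption 3 (Word length and client size).** *Each $\varphi_i(\cdot\,;\xi)$ is continuously differentiable and $2^q$-Lipschitz, with $\|\varphi_i(\mathbf 0;\xi)\|\le2^q$. Each $\ell_i$ is $2^q$-Lipschitz and $2^q$-smooth. Moreover, $d_{c,i}\le a_i\sigma/(N^2\sqrt\varepsilon)$.*

Assumption 3 ensures that $O(q)$ bits per number suffice, so we define the activation size as $\psi_i=a_iq$. Its last condition makes aggregation no more expensive than a batch of activations. An instance satisfying all three assumptions is *admissible*.

### B. Training Protocols

In a protocol, the parties write bits on a board that all of them can read. The board and a shared random string determine who writes next. Each bit is an arbitrary function of the writer's input, the board and the randomness. At the end, the server outputs $\hat{\mathbf w}$.

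Device $i$ may write at most $B_i>0$ bits. The server may write at most $D$ bits, where $D\ge\sum_iB_i$ is an integer. The protocol is stopped if a budget would be exceeded. Computation, memory and the number of rounds are unrestricted.

### C. Problem Formulation

A protocol is *$\varepsilon$-accurate* if $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\varepsilon$ on every admissible instance. We ask which budgets allow such a protocol. Define
$$R=\frac{\vartheta\beta}{\varepsilon},\qquad m=\begin{cases}\sigma^2/\varepsilon&\text{in case (a)},\\ \sigma/\sqrt\varepsilon&\text{in case (b)},\end{cases}\qquad \Psi=\frac1{N^2}\sum_{i=1}^N\frac{\psi_i}{B_i},\qquad \kappa_i=\frac{\psi_i/B_i}{N\Psi}.$$
The numbers $\kappa_i$ have average $1$. Let $\kappa=\max_i\kappa_i\le N$.

Let $K\ge2$ be an upper bound on $N$, $D$, all $a_i$, and on $\vartheta,\beta,\sigma,\varepsilon$ and their reciprocals. Throughout, we assume
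$$q\ge C_0\log K,\qquad a_i\ge C_0\log^2K,\qquad \frac{\sigma^2}{\varepsilon}\ge C_0N^4\log K,\qquad R\ge\frac{C_0\sigma}{\sqrt\varepsilon}.\tag{1}$$
The last two conditions ask that $\varepsilon$ be small. The letters $c,C$ denote positive universal constants that may change between occurrences. The universal constant $C_0$ is chosen last. Logarithms are natural.

## IV. Convergence Analysis of Split Training

**Theorem 1.** *If $Rm\Psi\le c$, there is an $\varepsilon$-accurate protocol within the budgets.*

*Proof.* Let $E=1$ in case (a) and $E=\lceil\sigma/\sqrt\varepsilon\rceil$ in case (b). Run rounds $t=0,\dots,R'-1$, where $R'=\lceil8R\rceil$, with batch sizes
$$b_i=\Big\lceil\frac{8\sigma^2}{\varepsilon N\kappa_i}\Big\rceil,\qquad b_i'=\Big\lceil\frac{E}{N\kappa_i}\Big\rceil .$$
If $E$ divides $t$, device $i$ draws $b_i$ independent samples. The estimate $\mathbf v^t$ is the average of the $N$ minibatch gradients at $\mathbf w^t$. Otherwise, device $i$ draws $b_i'$ samples and evaluates them at both $\mathbf w^t$ and $\mathbf w^{t-1}$. Then $\mathbf v^t$ is $\mathbf v^{t-1}$ plus the average of the $N$ minibatch gradient differences.

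Gradients are computed by the usual exchange. The device sends activations, the server returns their gradients, and the device sends its averaged client-side gradient. The server takes a step of size $1/(2\beta)$ and returns the new client-side parameters.

By Assumption 3 and (1), all transmitted numbers have magnitude $2^{O(q)}$. Round them, and all client-side coordinates of the iterates, to multiples of $2^{-Cq}$. For large $C$, Assumption 3 gives
$$\mathbf w^{t+1}=\mathbf w^t-\frac{\mathbf g^t}{2\beta},\qquad\|\mathbf g^t-\mathbf v^t\|^2\le\frac\varepsilon8,$$
where $\mathbf v^t$ is the unrounded estimate along the actual iterates.

We have $N^{-2}\sum_i1/b_i\le\varepsilon/(8\sigma^2)$ and $N^{-2}\sum_i1/b_i'\le1/E$. Within each period of $E$ rounds, $\mathbf v^t-\nabla f(\mathbf w^t)$ is a martingale. Its first value has second moment at most $\varepsilon/8$. Each later increment has conditional second moment at most $\beta^2\|\mathbf w^t-\mathbf w^{t-1}\|^2/E$. Hence
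$$\sum_t\mathbb E\|\mathbf g^t-\nabla f(\mathbf w^t)\|^2\le\frac{R'\varepsilon}2+\frac12\sum_t\mathbb E\|\mathbf g^t\|^2 .$$
Smoothness gives
$$f(\mathbf w^{t+1})\le f(\mathbf w^t)-\frac1{4\beta}\Big(\|\nabla f(\mathbf w^t)\|^2+\tfrac12\|\mathbf g^t\|^2-\|\mathbf g^t-\nabla f(\mathbf w^t)\|^2\Big).$$
Summing over $t$, a uniformly chosen iterate satisfies $\mathbb E\|\nabla f\|^2\le4\beta\vartheta/R'+\varepsilon/2\le\varepsilon$.

By (1), device $i$ sends $O(Rm/(N\kappa_i))$ activations. Every batch has at least $\sigma/(N^2\sqrt\varepsilon)$ samples, so client-side gradients and parameters add only a constant factor. The traffic in each direction is therefore $O(Rm\psi_i/(N\kappa_i))=O(Rm\Psi B_i)$. This is at most $B_i$ when $c$ is small. ∎

In case (a), this protocol is HASFL with aggregation in every round.

## V. Construction of the Hard Instances

### A. Loss Landscape

Take a complete binary tree of height $H$, and let $T=2^H-1$. Number its internal nodes $1,\dots,T$ and its leaves $0,\dots,T$ from left to right, so that leaf $k$ lies between nodes $k$ and $k+1$. Let $l(k)\in\{1,\dots,H\}$ be the height of node $k$. The variable is $x=(x_1,\dots,x_H)\in(\mathbb R^h)^H$, and node $k$ reads the block $x_{l(k)}$.

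Fix a code $\mathcal C\subset\{\pm h^{-1/2}\}^h$ of size $n=\lceil e^{h/8}\rceil$ with pairwise inner products at most $1/2$. It exists by greedy selection and Hoeffding's inequality. For $y\in\mathbb R^h$ and $v\in\mathcal C$, put
$$\langle y\rangle=\sqrt{1+\|y\|^2},\qquad s_v(y)=v\cdot y-0.9\langle y\rangle .$$
We call $s_v$ the *score* of $v$. For $v\ne v'$ we have $\|v+v'\|\le\sqrt3$, so $s_v+s_{v'}<0$. In particular, at most one score is positive. Direct calculation gives
$$s_v\le0.1\langle y\rangle,\quad\|\nabla s_v\|\le2,\quad\|\nabla^2s_v\|\le\frac1{\langle y\rangle},\quad v\cdot\nabla s_v\ge0.1,\quad y\cdot\nabla s_v=s_v+\frac{0.9}{\langle y\rangle}.\tag{2}$$

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\lambda_l=10(3/2)^l$, define
$$\mu_l(s)=S\Big(\frac s{\lambda_l}-1\Big),\qquad\nu_l(s)=S\Big(\frac s{\lambda_l}-3\Big),\qquad\zeta_l(s)=\int_{-\infty}^sS(t-1)\,S\Big(5-\frac t{\lambda_l}\Big)dt .$$
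Thus $0\le\zeta_l\le5\lambda_l$, and $\zeta_l'=1$ on $[2,4\lambda_l]$. Let $\Lambda_0=4$ and $\Lambda_l=2\Lambda_{l-1}+5\lambda_l$. Then $\Lambda_l\le154\cdot2^l$.

The landscape depends on numbers $\iota_{k,v}\in[0,1]$ and on *hints* $u_0,\dots,u_{T-1}\in\mathbb R^h$. Leaf $T$ has value $2$. Leaf $k<T$ has value
$$2+u_k\cdot x_{l(k+1)}/\langle x_{l(k+1)}\rangle .$$
A node $k$ of height $l$ has value
$$V_k=\Big(1-\sum_v\mu_l(s_v)\Big)V_{\rm left}+\sum_v\iota_{k,v}\Big[\Lambda_{l-1}\mu_l(s_v)+\zeta_l(s_v)+\nu_l(s_v)V_{\rm right}\Big],\tag{3}$$
where $s_v=s_v(x_l)$ and $V_{\rm left},V_{\rm right}$ are the values of its children. Finally,
$$\Phi(x;\iota,u)=-V_{\rm root}+\eta\sum_{l=1}^H\langle x_l\rangle,\qquad\eta=10^{-5}.$$
For a *path* $\theta\in\mathcal C^T$, write $\Phi_{\theta,u}$ when $\iota_{k,v}=\mathbb 1\{v=\theta_k\}$. Let $|u|=\max_k\|u_k\|$.

**Lemma 1.** *There is a universal $\delta\in(0,1)$ such that the following hold.*

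1. *$\Phi_{\theta,u}$ is affine in $u$. The gradient and Hessian of $\Phi_{\theta,u}-\Phi_{\theta,u'}$ have norm at most $C|u-u'|$.*
2. *$\|\nabla^2\Phi_{\theta,u}\|\le C(1+|u|)$ and $\|\nabla\Phi_{\theta,u}\|\le C(\sqrt T+|u|)$.*
3. *Suppose that $\|u_k-\theta_{k+1}\|\le\delta$ for all $k$. Then $\Phi_{\theta,u}(0)-\inf\Phi_{\theta,u}\le CT$. Moreover, $\|\nabla\Phi_{\theta,u}(x)\|\ge\delta$ unless $s_{\theta_T}(x_1)>0$.*

*Proof.* If $|u|\le2$, induction shows that values at height $l$ lie in $[0,\Lambda_l]$. This proves the gap bound in part 3.

*Derivative bounds.* In (3), the coefficient of the left child vanishes when the largest score is at least $2\lambda_l$. That of the right child vanishes when the largest score is at most $3\lambda_l$. Near any point, therefore, only one root-to-leaf branch matters. Along it,
$$V^{(l)}=A_lV^{(l-1)}+A_l'+Z_l,$$
where $A_l\in[0,1]$, $A_l'=\Lambda_{l-1}\mu_l(s_{\theta_k})$ and $Z_l=\zeta_l(s_{\theta_k})$ depend only on $x_l$. The functions $A_l,A_l'$ vary only where $\langle x_l\rangle\ge10\lambda_l$. By (2), for $j=1,2$,
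$$\|\nabla^jA_l\|\le C\lambda_l^{-j},\qquad\|\nabla^jA_l'\|\le C2^l\lambda_l^{-j},\qquad\|\nabla^jZ_l\|\le C .$$
The hints enter through a single leaf, multiplied by $\prod_lA_l$. Since $\sum_l1/\lambda_l<\infty$, this product has bounded first and second derivatives. So does $y/\langle y\rangle$, which proves part 1.

For part 2 we may now take $u=0$. Induction gives $\|\nabla V^{(l)}\|\le C(4/3)^l$, and $(4/3)^H+\sqrt H\le C\sqrt T$. Furthermore,
$$\big\|\nabla^2V^{(l)}-A_l\nabla^2V^{(l-1)}-\nabla^2Z_l\big\|\le C\Big(\frac{(4/3)^l}{\lambda_l}+\frac{2^l}{\lambda_l^2}\Big)\le C\Big(\frac89\Big)^l .$$
These errors are summable, and the matrices $\nabla^2Z_l$ act on different blocks. This proves part 2.

*Gradient lower bound.* By part 1, it suffices to prove a universal positive lower bound when $u_k=\theta_{k+1}$ for all $k$. We walk down from the root, and the current node always has coefficient $1$ in $V_{\rm root}$.

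At a node $k$ of height $l$, write $y=x_l$ and $s=s_{\theta_k}(y)$. The right child does not depend on $y$. The left child depends on $y$ only through leaf $k-1$. That dependence is a term $\omega\,\theta_k\cdot y/\langle y\rangle$, where $\omega\in[0,1]$ does not depend on $y$. There are four cases.

- If $s\ge4\lambda_l$, move right. That child has coefficient $1$.
- If $s\le2$ and all scores are at most $\lambda_l$, move left. That child has coefficient $1$.
- If $2<s<4\lambda_l$, differentiate in $y$ along $\theta_k$. The leaf term contributes a nonnegative amount. The other terms contribute
$$(\theta_k\cdot\nabla s)\big[\mu_l'(\Lambda_{l-1}-V_{\rm left})+1+\nu_l'V_{\rm right}\big]\ge0.1 .$$
Hence $\|\nabla\Phi\|\ge0.1-\eta$.
- Otherwise, $s_v>\lambda_l$ for some $v\neq\theta_k$. Then $\langle y\rangle\ge150$, and locally $V_k=(1-\mu_l(s_v))V_{\rm left}$. By (2), the derivative of $V_k$ along $y/\|y\|$ is at most $\langle y\rangle^{-3}$. Hence $\|\nabla\Phi\|\ge0.99\eta-150^{-3}\ge\eta/2$.

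Suppose that the walk reaches a leaf. If it is leaf $T$, the last move was a right turn at node $T$, so $s_{\theta_T}(x_1)>0$.

Otherwise it is leaf $k-1$ for some $k\le T$, and the walk turned left at node $k$. At that node $s\le2$, $\omega=1$, and all derivatives of $\mu_l,\nu_l$ vanish. Writing $\zeta'=S(s-1)$, we obtain
$$\nabla_y\Phi=-\Big(\frac1{\langle y\rangle}+\zeta'\Big)\theta_k+\Big(\frac{\theta_k\cdot y}{\langle y\rangle^3}+\frac{0.9\zeta'+\eta}{\langle y\rangle}\Big)y .$$
Its norm is a continuous function of $(\theta_k\cdot y,\|y\|)$ that does not depend on $h$ or $l$. Its radial component is at least $\eta\|y\|/\langle y\rangle-\langle y\rangle^{-3}-3/\|y\|$, which exceeds $\eta/2$ for large $\|y\|$.

This gradient can vanish only if $y=t\theta_k$ for some real $t$. There, its $\theta_k$-component is at most $-\langle y\rangle^{-3}+\eta t/\langle y\rangle$. This is negative, because $s\le2$ forces $t\le29$ and $\eta<30^{-3}$. Compactness in the two variables $(\theta_k\cdot y,\|y\|)$ now gives a universal positive lower bound. ∎

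### B. Inputs of the Devices and the Server

Set
$$\gamma=\frac{2\sqrt\varepsilon}\delta,\qquad\Gamma=\frac{c\,\sigma}{\sqrt\varepsilon},\qquad L=\begin{cases}c\beta&\text{in case (a)},\\c\beta/\Gamma&\text{in case (b)}.\end{cases}$$
Let $H$ be the largest integer with $C\gamma^2T/L\le\vartheta$. By (1), we have $1\le T\le K^3$. In both cases,
$$T\,\Gamma^2\ge cRm .\tag{4}$$
Let $h=\lceil C\log K\rceil$ and $D'=D+h$. Choose this constant so large that
$$h\ge400,\qquad2T\sqrt{D'/n}+1/n\le n^{-1/4}.\tag{5}$$

Every device has samples $\xi\in\{1,\dots,M\}$, where $M$ is the least multiple of $h$ above $C\Gamma^2\log K$. Assign to each sample a coordinate $j(\xi)\in\{1,\dots,h\}$, using all coordinates equally often. By (1),
$$\rho_i:=\frac{\kappa_i\sqrt h}\Gamma\le\frac12,\qquad t_i:=\lfloor a_i/2\rfloor\lfloor q/4\rfloor-1\ge\frac{\psi_i}{10}.$$

A *pair* for device $i$ consists of two objects:

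- a pointer $X=(z,o)\in\mathbb F_{2^{t_i}}\times\{\pm1\}$, held by the device;
- a polynomial $Y$ over $\mathbb F_{2^{t_i}}$ of degree less than $2D'$, held by the server.

The *sign* of the pair is $g(X,Y)=o\cdot(-1)^{[Y(z)]_1}$, where $[\cdot]_1$ is the first bit. For uniform $Y$, the signs $(-1)^{[Y(z)]_1}$ are uniform and $2D'$-wise independent. A pair has *bias* $\rho$ if its density relative to the uniform law is $1+\rho g$. In that case $\mathbb Eg=\rho$, and both marginals are uniform.

The inputs are arranged in *cells* $(k,v)$, with level $k\in\{1,\dots,T\}$ and $v\in\mathcal C$. There is also one cell $(0,\theta_0)$, where $\theta_0$ is a fixed symbol. A cell of level $k<T$ contains one pair for each $(i,\xi)$. A cell of level $k\ge1$ contains two passwords in $\{1,\dots,10Tn\}$. All devices know the first, $p_{k,v}$, and the server knows the second, $p'_{k,v}$.

The hard distribution $P$ draws $\theta\in\mathcal C^T$ uniformly. Given $\theta$, the cells are independent.

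- A cell with $v\ne\theta_k$ is *null*: all its entries are independent and uniform.
- The cell $(k,\theta_k)$ is *planted*. Its two passwords are equal and uniform. Its pairs are independent of each other and of the passwords. Pair $(i,\xi)$ has bias $\rho_i\sqrt h\,(\theta_{k+1})_{j(\xi)}\in\{\pm\rho_i\}$.

In both kinds of cell, the devices' joint share is uniform, and so is the server's share.

### C. The Split Model

We now turn these inputs into sub-models. All parameters are client-side, $d=hH$, and $x=L\mathbf w/\gamma$.

*Client side.* To each node or leaf we associate a set $\Omega$ of points $x$. It imposes one condition at each proper ancestor. If that ancestor has height $l$, the largest score of $x_l$ must be at most $2\lambda_l$ when the branch turns left there. It must be at least $3\lambda_l$ when the branch turns right.

Say that node $k$, or leaf $k$, is *consulted with name $v$* on the set $\Omega\cap\{s_v(x_{l(k)})\ge1\}$. Leaf $0$ is consulted with name $\theta_0$ on its whole set $\Omega$.

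At any fixed height, these sets are at pairwise distance at least $1$. For different nodes or leaves, this follows from the conditions at their lowest common ancestor, because scores are $2$-Lipschitz. For different names, it follows from $s_v+s_{v'}<0$.

Vectors of norm at most $Z$ prescribed on such sets have a smooth, $8Z$-Lipschitz extension bounded by $Z$. To construct it, multiply each vector by $2-8\operatorname{dist}(x,\text{its set})$ clipped to $[0,1]$. Then sum and mollify at radius $1/8$.

Using these extensions, let $\varphi_i(\mathbf w;\xi)$ consist of:

- the vector $x$;
- numbers $y_1,\dots,y_H$, where $y_{l(k)}=p_{k,v}$ whenever node $k$ is consulted with name $v$;
- a vector $\mathbf z$ that equals $(\xi,X_{k,v,i,\xi})$ whenever leaf $k<T$ is consulted with name $v$.

A pointer is written as $\lfloor a_i/2\rfloor$ nonnegative integers below $2^{q/4}$. By (1), the activation has at most $a_i$ coordinates. We pad it with zeros.

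*Server side.* Let $\chi(\cdot)=S(1-4\|\cdot\|^2)$. On input $(x,y,\mathbf z)$, the function $\ell_i$ returns $(\gamma^2/L)\,\Phi(x;\iota,u)$, where
$$\iota_{k,v}=\chi(y_{l(k)}-p'_{k,v}),\qquad u_k=\Gamma\sum_vS\big(s_v(x_{l(k)})\big)\sum_{\xi,X}\chi\big(\mathbf z-(\xi,X)\big)\,g(X,Y_{k,v,i,\xi})\,\mathbf e_{j(\xi)} .$$
For $k=0$, the outer sum has the single term $v=\theta_0$, and the factor $S$ is omitted.

Each party can build its sub-model from its own input.

**Lemma 2.** *With probability at least $4/5$ under $P$, the instance is admissible, and $\|\nabla f(\mathbf w)\|^2\ge4\varepsilon$ unless $s_{\theta_T}(x_1)>0$. On the same event, every $f_i$ is $\kappa\beta$-smooth and $\|\nabla F_i\|^2\le C(\vartheta\beta+\sigma^2)$.*

*Proof.* We first check Assumption 3. The Lipschitz constant of $\varphi_i$ and its norm at $\mathbf 0$ are at most $K^C2^{q/4}\le2^q$. The summands defining $u_k$ have disjoint supports, up to boundaries. Hence $u_k$ and its first two derivatives are $O(\Gamma)$. Each level of (3) multiplies such a bound by a constant and adds $O(2^l)$. The first two derivatives of $\ell_i$ are therefore at most $(\gamma^2/L)C^H\Gamma\le2^q$. Finally, $d\le a_i$.

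With probability at least $9/10$, no null cell has equal passwords. On this event,
$$F_i(\mathbf w;\xi)=\frac{\gamma^2}L\,\Phi_{\theta,u^{i,\xi}}\Big(\frac{L\mathbf w}\gamma\Big),\qquad u_k^{i,\xi}=\Gamma\,g(X_{k,\theta_k,i,\xi},Y_{k,\theta_k,i,\xi})\,\mathbf e_{j(\xi)} .\tag{6}$$
To see this, follow the children with nonzero coefficients in (3). Every visited node has $x\in\Omega$. The bracket multiplying $\iota_{k,v}$ vanishes unless $s_v>1$. When $s_v>1$, the activation carries $p_{k,v}$, so $\iota_{k,v}=\mathbb 1\{v=\theta_k\}$. If a leaf $k$ with $1\le k<T$ is reached, the right turn at node $k$ forces $s_{\theta_k}>3\lambda_{l(k)}$. The leaf is then consulted with name $\theta_k$, and its hint is $u^{i,\xi}_k$. Leaf $0$ is always consulted with name $\theta_0$, and leaf $T$ has no hint. This proves (6).

Given $\theta$, the vectors $u^{i,\xi}_k$ are independent over $\xi$ and have norm $\Gamma$. Their average $\bar u^i_k$ has mean
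$$\Gamma\rho_i\theta_{k+1}/\sqrt h=\kappa_i\theta_{k+1}.$$
By the bounded differences inequality, it deviates from this mean by more than $\Gamma/\sqrt M+\delta/2$ with probability at most $e^{-M\delta^2/(8\Gamma^2)}$. By the choice of $M$, all $NT$ deviations are at most $\delta$ with probability at least $9/10$.

Since $\Phi_{\theta,u}$ is affine in $u$, the function $f_i$ has hints $\bar u^i$, and $|\bar u^i|\le2\kappa$. The function $f$ has hints $N^{-1}\sum_i\bar u^i_k$, which lie within $\delta$ of $\theta_{k+1}$.

The scaling in (6) multiplies gradients by $\gamma$ and Hessians by $L$. Lemma 1 now gives:

- gap at most $C\gamma^2T/L\le\vartheta$, and variance at most $C\gamma^2\Gamma^2\le\sigma^2$;
- smoothness at most $CL$ for $f$, at most $C\kappa L$ for $f_i$, and at most $C\Gamma L$ for $F_i$;
- $\|\nabla F_i\|^2\le C\gamma^2(T+\Gamma^2)\le C(\vartheta\beta+\sigma^2)$;
- $\|\nabla f\|\ge\gamma\delta=2\sqrt\varepsilon$ unless $s_{\theta_T}(x_1)>0$.

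The claims follow when the constants in $\Gamma$ and $L$ are small enough. ∎

## VI. Communication Analysis

Fix a deterministic protocol in which the server ends by writing a guess $\hat\theta\in\mathcal C$. The server writes at most $D'$ bits, so the transcript $\Pi$ has at most $2D'$ bits.

For $0\le k<T$, let $P^k$ be the distribution $P$ with all biases in cell $(k,\theta_k)$ set to zero. This breaks the link from $\theta_k$ to $\theta_{k+1}$. We show that the protocol fails under every $P^k$. We then show that it cannot distinguish $P$ from all the $P^k$ within its budgets.

We use two standard facts. First, let $X$ be the devices' joint input and $Y$ the server's input. The transcript has the *product form*
$$\Pr(\Pi=\pi\mid X=x,Y=y)=A_\pi(x)A'_\pi(y).$$
In particular, independent $X$ and $Y$ remain independent given $\Pi$. Second,
$$I(\Pi;U\mid W)\le I(\Pi;U\mid W,W')\quad\text{if }U\text{ and }W'\text{ are independent given }W.\tag{7}$$

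### A. A Broken Link Hides the End of the Path

**Lemma 3.** *For every $k$, we have $P^k(\hat\theta=\theta_T)\le n^{-1/4}$.*

*Proof.* For $k+1\le j\le T+1$, obtain $Q^j$ from $P^k$ by making all cells of levels $k+1,\dots,j-1$ null. Then $Q^{k+1}=P^k$. Under $Q^{T+1}$, the inputs are independent of $\theta_T$, so the guess is correct with probability $1/n$.

We compare $Q^j$ with $Q^{j+1}$. Under $Q^j$, the only effect of $\theta_j$ is to locate the planted cell of level $j$. Condition on the rest of $\theta$ and on all other levels. These have the same law under both distributions and are independent of $\theta_j$.

Let $X_v$ and $Y_v$ be the devices' and the server's shares of cell $(j,v)$. Under $Q=Q^{j+1}$, all these shares are independent and uniform. Let $a_{\pi,v}$ and $b_{\pi,v}$ be the densities of $X_v$ and $Y_v$ given $\Pi=\pi$, relative to the uniform laws.

By Bayes' rule and the product form, planting cell $v$ changes the probability of $\pi$ to
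$$Q(\pi)\,\mathbb E_{\rm planted}\big[a_{\pi,v}(X_v)\,b_{\pi,v}(Y_v)\big].$$
For $a,b\ge0$, we have $(1-ab)_+\le(1-a)_++(1-b)_+$. The planted cell has uniform marginals. By Pinsker's and Jensen's inequalities, the two transcript laws are therefore within total variation distance
$$\sqrt{I_Q(\Pi;X_v)/2}+\sqrt{I_Q(\Pi;Y_v)/2}.$$
By independence, $\sum_vI_Q(\Pi;X_v)\le2D'$, and the same holds for the $Y_v$. Averaging over $v=\theta_j$ shows that the laws of $(\theta,\Pi)$ under $Q^j$ and $Q^{j+1}$ are within $2\sqrt{D'/n}$. Sum over $j$ and apply (5). ∎

### B. The Cost of One Activation

Let $(X,Y)$ have any finite joint law, and let $\Pi$ have the product form. In this subsection, $P$ denotes the joint law of $(X,Y,\Pi)$. Let $Q$ be the law obtained by making $X$ and $Y$ independent, while keeping their marginals and the channel to $\Pi$. Define
$$J=I(\Pi;X)-I(\Pi;X\mid Y)=I(X;Y)-I(X;Y\mid\Pi).$$
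Expanding the last expression and using $Q(x,y,\pi)=Q(x,\pi)Q(y,\pi)/Q(\pi)$ gives
$$J=\mathrm{KL}(P_{\Pi X}\|Q_{\Pi X})+\mathrm{KL}(P_{\Pi Y}\|Q_{\Pi Y})-\mathrm{KL}(P_\Pi\|Q_\Pi).$$
By data processing,
$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le J\le\mathrm{KL}(P_{\Pi X}\|Q_{\Pi X})+\mathrm{KL}(P_{\Pi Y}\|Q_{\Pi Y}).\tag{8}$$
The first inequality is the comparison used in [20]. The next lemma gains a factor equal to the pointer length.

**Lemma 4.** *Let $(X,Y)$ be a pair over $\mathbb F_{2^t}$, with $t\ge12$ and bias $|\rho|\le1/2$. If $\Pi$ has the product form, then*
$$J\le\rho^2\Big(\frac{16\,I(\Pi;X\mid Y)}t+\frac{4\,I(\Pi;Y\mid X)}{D'}+8\sqrt{D'}\,2^{-t/4}\Big).$$

*Proof.* Put $g_1=\mathbb E_Q[g\mid\Pi,X]$ and $g_2=\mathbb E_Q[g\mid\Pi,Y]$. The two likelihood ratios on the right of (8) are $1+\rho g_1$ and $1+\rho g_2$. Bounding each divergence by the $\chi^2$-divergence, and using $|g_1|,|g_2|\le1$, gives
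$$J\le\rho^2\big(\mathbb E_Q|g_1|+\mathbb E_Q|g_2|\big).$$

Fix a transcript. Under $Q$, the inputs are conditionally independent, with some laws $a$ and $b$. Call $x$ *heavy* if $a(x)$ exceeds its uniform probability by a factor of more than $2^{t/2}$. Call $y$ heavy if $b(y)$ does so by a factor of more than $e^{2D'}$.

The divergence from the uniform law is the uniform average of $r\log r-r+1$, where $r$ is the density. This integrand is nonnegative and at least $r(\log r-1)$. Hence
$$a(\text{heavy})\le\frac{4\,\mathrm{KL}(a\|\mathrm{unif})}t,\qquad b(\text{heavy})\le\frac{\mathrm{KL}(b\|\mathrm{unif})}{D'} .$$

The conditional mean of each of $|g_1|$ and $|g_2|$ is at most the sum of these two masses and a term of the form
$$\sum_{y\text{ light}}b(y)|Z(y)|,\qquad Z(y)=\sum_{x\text{ light}}\pm a(x)g(x,y),$$
where the signs do not depend on $y$.

We can write $Z(y)=\sum_zc_z(-1)^{[y(z)]_1}$, with $\sum_z|c_z|\le1$ and $|c_z|\le2^{-t/2}$. For uniform $y$, the $2D'$-th moment of $Z$ is the same as for fully independent signs. Hölder's and Khintchine's inequalities give
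$$\sum_{y\text{ light}}b(y)|Z(y)|\le\big(e^{2D'}\,\mathbb E_{\rm unif}Z^{2D'}\big)^{1/(2D')}\le e\sqrt{2D'}\,2^{-t/4}.$$
Averaging over transcripts,
$$J\le2\rho^2\Big(\frac{4I_Q(\Pi;X)}t+\frac{I_Q(\Pi;Y)}{D'}+4\sqrt{D'}\,2^{-t/4}\Big).$$

Finally, $Q_{XY}\le2P_{XY}$ pointwise. Together with (7), this gives
$$I_Q(\Pi;X)\le I_Q(\Pi;X\mid Y)\le\mathbb E_Q\,\mathrm{KL}(P_{\Pi|XY}\|P_{\Pi|Y})\le2I(\Pi;X\mid Y).$$
The same holds with $X$ and $Y$ exchanged. ∎

### C. Summing over Links, Samples and Devices

From here on, $P$ again denotes the hard distribution.

**Lemma 5.**
$$\sum_{k=0}^{T-1}\mathrm{KL}\big(P_{\theta\Pi}\,\|\,P^k_{\theta\Pi}\big)\le\frac{160\,h}{\Gamma^2\Psi}+2 .$$

*Proof.* Let $O$ consist of $\theta$, all passwords and all null cells. Given $O$, the remaining inputs are $TNM$ independent pairs $(X_\alpha,Y_\alpha)$. Order them by level, and write $(X^k,Y^k)$ for those of level $k$. Put
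$$W_\alpha=(O,X_{<\alpha},Y_{>\alpha}),\qquad W^k=(O,X^{<k},Y^{>k}).$$

Given $W_\alpha$, the three objects $X_{>\alpha}$, $Y_{<\alpha}$ and $(X_\alpha,Y_\alpha)$ are independent. Averaging out the first two shows that the channel from $(X_\alpha,Y_\alpha)$ to $\Pi$ has the product form. The same is true for $(X^k,Y^k)$ given $W^k$.

Passing from $P$ to $P^k$ preserves the law of $W^k$ and this channel. It replaces the conditional law of $(X^k,Y^k)$ by the product of its marginals. By data processing and (8),
$$\mathrm{KL}(P_{\theta\Pi}\|P^k_{\theta\Pi})\le I(\Pi;X^k\mid W^k)-I(\Pi;X^k\mid Y^k,W^k).$$
The chain rule and (7) give, with sums over the pairs of level $k$,
$$I(\Pi;X^k\mid W^k)\le\sum_\alpha I(\Pi;X_\alpha\mid W_\alpha),\qquad I(\Pi;X^k\mid Y^k,W^k)\ge\sum_\alpha I(\Pi;X_\alpha\mid Y_\alpha,W_\alpha).$$
The sum in the lemma is therefore at most $\sum_\alpha J_\alpha$, now over all pairs, where
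$$J_\alpha=I(\Pi;X_\alpha\mid W_\alpha)-I(\Pi;X_\alpha\mid Y_\alpha,W_\alpha).$$

We apply Lemma 4 to each $J_\alpha$, conditionally on $W_\alpha$. Let $X_{(i)}$ denote the planted pointers of device $i$, and let $X_{(-i)}$ denote those of the other devices. By (7) and the chain rule,
$$\sum_{\alpha\text{ of device }i}I(\Pi;X_\alpha\mid Y_\alpha,W_\alpha)\le I(\Pi;X_{(i)}\mid O,Y,X_{(-i)})\le B_i .$$
The last step holds because, once all other inputs are fixed, the transcript takes at most $2^{B_i}$ values. In the same way,
$$\sum_\alpha I(\Pi;Y_\alpha\mid X_\alpha,W_\alpha)\le I(\Pi;Y\mid O,X)\le D' .$$
Since $\rho_i\le1/2$, we obtain
$$\sum_\alpha J_\alpha\le16\sum_i\frac{\rho_i^2B_i}{t_i}+1+2TNM\sqrt{D'}\,2^{-\min_it_i/4}.$$
The last term is at most $1$ by (1). The first is at most
$$\frac{160h}{\Gamma^2}\sum_i\frac{\kappa_i^2B_i}{\psi_i}=\frac{160h}{\Gamma^2\Psi}.\qquad∎$$

### D. The Lower Bound

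**Theorem 2.** *If $Rm\Psi\ge C$, no protocol within the budgets is $\varepsilon$-accurate. This remains true if accuracy is required only on admissible instances with all of the following properties:*

- *there are $O(\log^2K)$ trainable parameters, and $O(\sigma^2\varepsilon^{-1}\log K)$ samples per device;*
- *the private inputs are specified by $K^{O(1)}q$ bits;*
- *every $f_i$ is $\kappa\beta$-smooth, and $\|\nabla F_i\|^2=O(\vartheta\beta+\sigma^2)$.*

*Proof.* Run an $\varepsilon$-accurate protocol on an instance drawn from $P$. Let the server finish by writing the codeword with positive score on the first block of $L\hat{\mathbf w}/\gamma$. If there is none, it writes an arbitrary codeword.

By Lemma 2 and Markov's inequality, this guess equals $\theta_T$ with probability at least $\frac45\cdot\frac34>\frac12$. Fix the random string so that the probability remains at least $1/2$.

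By Lemma 3, the same event has probability at most $n^{-1/4}$ under each $P^k$. Data processing and (5) give
$$\mathrm{KL}(P_{\theta\Pi}\|P^k_{\theta\Pi})\ge\frac18\log n-\log2\ge\frac h{100}.$$
Lemma 5 then yields $Th/100\le160h/(\Gamma^2\Psi)+2$. Since $h\ge400$, it follows that $T\Gamma^2\Psi\le32000$. By (4), $Rm\Psi$ is bounded by a universal constant.

The listed properties follow from the construction and Lemma 2. ∎

## VII. Training Latency Analysis

Let device $i$ have uplink rate $r_i$. In time $\tau$, it can send $B_i=\tau r_i$ bits. Substituting these budgets into Theorems 1 and 2 gives the following.

**Corollary 1.** *Let*
$$\tau_0=\frac{\vartheta\beta\,m}{N^2\varepsilon}\sum_{i=1}^N\frac{\psi_i}{r_i},$$
*and assume (1) with $D\ge C\tau_0\sum_ir_i$. Every $\varepsilon$-accurate protocol needs time $\Omega(\tau_0)$ in the worst case, even if computation and the downlink are instantaneous. The protocol of Theorem 1 uses uplink time $O(\tau_0)$.*

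That protocol has batch sizes proportional to $r_i/\psi_i$, up to rounding. All uploads in a round therefore take the same time up to a constant, and synchronization costs only a constant factor.

**Insight 1.** Lin *et al.* [1] observed that the batch sizes of different devices can compensate for one another in their convergence bound. Theorem 2 shows that no protocol offers a better exchange: the budgets matter only through $\sum_i\psi_i/B_i$. In particular, device $i$ needs a budget of $\Omega(Rm\psi_i/N^2)$ bits, however fast the others are.

**Insight 2.** If a device can choose among several cuts, the narrowest one determines its cost. Theorem 1 can be applied at any cut that satisfies Assumption 3. Conversely, the hard instance for the narrowest width embeds in any width profile. Its first layer computes $\varphi_i$, and the later candidate layers copy coordinates.

**Insight 3.** The cost comes from splitting. The hard datasets are small, and each device knows its dataset completely. If the devices also knew the server-side model, full gradient descent would need only $O(Rq\log^2K)$ bits per device. With the split, a single device in case (a) must upload the equivalent of all its activations $\Omega(R/\log K)$ times.

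**Remark.** The results have three limits.

- They are worst-case statements. The hard instances have a frozen server-side model that is too large to download, and raw samples that are larger than their activations. Compression and caching may still help on particular networks.
- The analysis in [1] assumes that each $f_i$ is $\beta$-smooth, which lies between cases (a) and (b). Applying Theorem 2 with $\beta/\kappa$ shows that the bound of case (a) is then tight within a factor $O(\kappa)$. This factor is constant when the times $\psi_i/r_i$ are comparable.
- We bound the uplink only. The bound determines the total latency when uploading dominates the other delays. We do not determine the least possible downlink traffic.

## VIII. Conclusions

We have determined, up to universal constants, the uplink budgets that allow heterogeneous devices to train a nonconvex split model to a given accuracy. The product of rounds, batch size and activation size cannot be reduced by any interactive protocol in the worst case. For smooth objectives, rate-proportional batches at the narrowest cuts are optimal. For smooth sample losses, variance reduction saves a factor $\sigma/\sqrt\varepsilon$, and no protocol saves more.
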